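# Suboptimality and Worst-Case Performance of the OptAPO Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Asynchronous Partial Overlay (OptAPO) solves Distributed Constraint Optimization Problems by letting mediators optimize overlapping subproblems. The algorithm and its corrected version, CompOptAPO, are regarded as optimal. The present paper asks what they guarantee when they stop. It works from an explicit restatement of their rules, for binary constraints with nonnegative integer costs and minimum cost zero. Neither algorithm is optimal. On a problem with 12 Boolean variables and a suitable initial assignment, every terminating run returns twice the optimal cost, whatever the message delays. The possible suboptimal outcomes are characterized exactly by a packing condition on the costs of the remaining conflicts. In particular, if the optimal cost is $K$, the returned cost is at most $K^2$, and this bound is attained for every $K\ge2$. The worst-case approximation ratio for $n$ agents is $\sqrt{n/2}-O(1)$. For CompOptAPO the ratio is of order $\sqrt n$ even on graph 3-coloring. Finally, a completion phase is presented that turns any terminal state into an optimal solution with a polynomial number of messages.

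## 1. Introduction

Complete algorithms for Distributed Constraint Optimization Problems (DisCOPs) must find a good assignment and must also establish that no better one exists. Algorithms such as ADOPT (Modi, Shen, Tambe, & Yokoo, 2005) collect bounds until one agent holds a bound for the entire problem. OptAPO (Mailler & Lesser, 2004), the optimization version of Asynchronous Partial Overlay (APO) (Mailler & Lesser, 2006), takes a different approach. Each agent centralizes a subproblem, called its *good_list*. The search stops when every subproblem is optimally assigned and contains the conflicts of all the agents linked to its owner. Surveys list OptAPO among the complete DisCOP algorithms (Fioretto, Pontelli, & Yeoh, 2018).

Grinshpoun and Meisels (2008) showed that APO and OptAPO can run forever, and proposed the corrected versions CompAPO and CompOptAPO. In section 9.5 of their paper they also observed that OptAPO can stop while no agent knows the overall cost, because agents without conflicts do not pass cost information on. They stated that the final assignment is nevertheless optimal. This raises a question. If no agent knows the overall cost, what do the overlapping subproblems establish about it?

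The present paper answers this question for the rules of the algorithm as restated in section 3. Group the violated constraints of the final assignment into connected clusters, with costs $w_1,\dots,w_\gamma$, and let $K$ be the optimal cost. Optimality would mean that $\sum_q w_q\le K$. What the algorithm guarantees is

$$\sum_q w_q^2\le K^2 .$$

More precisely, squares of sides $w_1,\dots,w_\gamma$, cut into strips, must fit into a square of side $K$. Every suboptimal list of costs that fits in this sense is the outcome of some problem with Boolean variables and unit costs. The exact worst-case cost $K^2$ and the ratio $\sqrt{n/2}-O(1)$ follow. The failure needs a suitable initial assignment, but no particular message delays.

To the best of our knowledge, neither a suboptimal run of OptAPO nor a bound on its error has been reported. The closest earlier results are the infinite loop of Grinshpoun and Meisels (2008) and the counterexamples of Noshiro and Hasebe (2023) to the termination and optimality of ADOPT-based algorithms. Quality guarantees are known for $k$-optimal and region-optimal assignments (Pearce & Tambe, 2007; Vinyals et al., 2011). These concern assignments whose global reward cannot be improved by changing a small group of variables, whereas OptAPO optimizes subproblems with their outside constraints removed. The danger of counting a cost twice in overlapping subproblems is well known. It is avoided by disjointness in Max-SAT (Li, Manyà, & Planes, 2006) and by cost partitioning in planning (Katz & Domshlak, 2010). The analysis below determines how much double counting the links of OptAPO permit.

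Sections 2 and 3 define DisCOPs and the algorithm. Section 4 presents a small suboptimal scenario, and section 5 characterizes the suboptimal outcomes. Graph coloring is treated in section 6. Section 7 presents the completion phase and proves its correctness. Conclusions are drawn in section 8.

## 2. Distributed Constraint Optimization

A DisCOP has $n$ agents, each holding one variable with a finite domain. Agents are identified with their variables. A **constraint** joins two agents, which are then **neighbors**, and gives a nonnegative integer cost to each pair of their values. The smallest cost of every constraint is assumed to be zero. In a Max-DisCSP all costs are zero or one.

For a set of agents $S$ and an assignment $d$, let $F_S(d)$ be the total cost of the constraints that have both agents in $S$, and let $\mathrm{opt}(S)=\min_d F_S(d)$. The assignment $d$ is **optimal on** $S$ if $F_S(d)=\mathrm{opt}(S)$. For the set of all agents we write $F(d)$ and $\mathrm{OPT}$.

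A **conflict** of $d$ is a constraint with positive cost under $d$. The conflicts form a graph, whose connected components are the **clusters** of $d$. The cost of a cluster is the total cost of its conflicts. Every cluster has at least two agents, so there are at most $n/2$ clusters.

As usual, messages arrive in finite time, and messages between two agents arrive in the order of sending.

## 3. Optimal Asynchronous Partial Overlay

The following rules describe how OptAPO changes links, bounds and values. They are a restatement of the algorithm of Mailler and Lesser (2004) and not a transcription of its pseudo-code. They were not tested against an implementation, and all results below are statements about these rules. Priorities, locking, and the choice between active and passive sessions are left arbitrary.

**R1 (links).** An agent is initially linked to its neighbors. Links are mutual and are never removed. The *agent_view* $V_i$ consists of $i$ and the agents linked to it. The *good_list* $G_i$ consists of the agents that can be reached from $i$ by a path of constraints inside $V_i$. An agent takes no initiative while it awaits replies to link requests, and joins no session before it has heard from all its neighbors.

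**R2 (bounds).** Agent $i$ holds a bound $F_i^*$, initially zero. It wants to mediate exactly when, according to its view, $F_{G_i}(d)>F_i^*$. It may then call a session, one at a time. It may instead change its own value, but only if this lowers $F_{G_i}$.

**R3 (sessions).** A session of $i$ has a set of participants $S\subseteq G_i$. Its **boundary** is the set of constraints with exactly one agent in $S$. For an assignment $s$ of $G_i$, let $\mathrm{ext}(s)$ be the cost of the boundary when the participants take their values from $s$ and all other agents keep their current values, as last reported. The mediator chooses an $s$ that is optimal on $G_i$ and, subject to this, minimizes $\mathrm{ext}(s)$. It sets $F_i^*=\mathrm{opt}(G_i)$ and links to the outer agent of every boundary conflict of $s$. The participants either adopt $s$ or keep their values.

**R4 (adoption).** The current assignment $d$ is chosen in R3 whenever it is among the best choices. An assignment $s$ is adopted only if $F_{G_i}(s)+\mathrm{ext}(s)\le F_{G_i}(d)+\mathrm{ext}(d)$.

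**R5 (conflict reports).** Every agent reports its own conflicts to the agents linked to it. If a reported conflict is not inside the receiver's *good_list*, the receiver eventually links to the agents on a path that brings the conflict inside.

The treatment of non-participants in R3 and the preference for current values in R4 are inherited from APO (Mailler & Lesser, 2006, section 4.1.3). R4 is used only in section 6.

In CompOptAPO, a session includes every agent that was in the mediator's *good_list* when the session was called. CompOptAPO may also add links when a value change creates a new conflict. Such links do not affect our upper bounds. They never arise in our counterexamples, where no constraint changes its cost. Unless stated otherwise, the results apply to both algorithms.

**Definition 1** *A state is terminal if no session or link request is pending, all views are up to date, no agent wants to mediate, and R5 calls for no further link.*

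A run is *stalled* if, from some point on, an agent wants to mediate but no session is completed and no value changes. The locking protocols are designed to prevent this, and a stalled run returns no solution. All other runs are called **live**.

**Lemma 1** *In a terminal state with assignment $d$, the following hold for every agent $i$.*

*(a) The assignment $d$ is optimal on $G_i$.*

*(b) If $V_i$ contains an agent of a cluster, then $G_i$ contains the entire cluster.*

**Proof:**

The bound $F_i^*$ is zero or the optimum of a subset of $G_i$. Since costs are nonnegative, $F_i^*\le\mathrm{opt}(G_i)\le F_{G_i}(d)$. Agent $i$ does not want to mediate, so $F_{G_i}(d)\le F_i^*$, which proves (a).

If $j\in V_i$ has a conflict, then both agents of that conflict are in $G_i\subseteq V_i$. This follows from R1 if $j=i$, and from R5 otherwise. Repeating the argument along the conflicts of the cluster proves (b). □

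## 4. A Suboptimal Termination Scenario

Consider agents $A_1,\dots,A_{12}$ with domain $\{0,1\}$ and the following unit-cost constraints.

- The pairs $(A_1,A_2)$ and $(A_3,A_4)$ allow only the values $(0,0)$.
- The pairs $(A_5,A_6)$, $(A_7,A_8)$, $(A_9,A_{10})$ and $(A_{11},A_{12})$ allow only the values $(1,1)$.
- Each of $A_1,A_2$ has an equality constraint with each of $A_3,\dots,A_8$.
- Each of $A_3,A_4$ has an equality constraint with each of $A_9,\dots,A_{12}$.

Let all agents start with the value 0. This assignment costs 4, while assigning 1 to all agents costs 2. Table 1 shows the subproblems after initialization.

| Agents | *good_list* | Cost of all 0 | Cost of all 1 | Optimum |
|---|---|---|---|---|
| $A_1,A_2$ | $A_1,\dots,A_8$ | 2 | 2 | 2 |
| $A_3,A_4$ | $A_1,\dots,A_4,A_9,\dots,A_{12}$ | 2 | 2 | 2 |
| $A_5,A_6$ | $A_1,A_2,A_5,A_6$ | 1 | 1 | 1 |
| $A_7,A_8$ | $A_1,A_2,A_7,A_8$ | 1 | 1 | 1 |
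| $A_9,A_{10}$ | $A_3,A_4,A_9,A_{10}$ | 1 | 1 | 1 |
| $A_{11},A_{12}$ | $A_3,A_4,A_{11},A_{12}$ | 1 | 1 | 1 |
| Entire problem | | **4** | **2** | **2** |

Table 1: Every subproblem is optimally assigned, but the entire problem is not.

Every agent sees a positive cost and mediates. It finds two optimal assignments of its *good_list*, all 0 and all 1. The second has a higher boundary cost, so the mediator keeps the first, raises its bound, and adds no link.

Conflict reports add nothing either. Agent $A_1$ is linked to $A_3$, which sees two conflicts unknown to $A_1$. However, $A_3$ has no conflict of its own to report. After one session per agent the algorithm stops with cost 4.

Agents $A_1$ and $A_3$ have each proved that a cost of 2 is unavoidable. Both are right, but their bounds cannot be added. An optimal solution pays this cost only once, on two constraints that both agents see.

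## 5. Analyzing the Problem

The links limit such double counting. An agent whose constraint is used to justify a cluster is linked to that cluster, and must itself justify all the clusters that it sees. The following condition expresses this.

**Definition 2** *Positive integers $w_1,\dots,w_\gamma$ fit $K$ if there are sets $B_1,\dots,B_\gamma\subseteq\{1,\dots,K\}$ such that*

$$|B_q|\ge w_q\ \text{ for every } q,\qquad \sum_{q:\,b\in B_q}w_q\le K\ \text{ for every } b. \tag{1}$$

Geometrically, a square of side $w_q$ is cut into $w_q$ strips of width one. These strips are placed in distinct columns of a $K\times K$ square, and no column may overflow.

### 5.1 What a Terminal State Guarantees

**Theorem 1** *In every terminal state, the costs of the clusters fit $\mathrm{OPT}$.*

**Proof:**

Let $d$ be the terminal assignment and $y$ an optimal assignment, and put $K=\mathrm{OPT}$. Place on each constraint as many tokens as its cost under $y$, and number the tokens $1,\dots,K$.

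Choose an agent $u_q$ in cluster $q$. Let $B_q$ be the set of tokens on constraints inside $G_{u_q}$. By Lemma 1(b) this *good_list* contains cluster $q$. By Lemma 1(a),

$$w_q\le F_{G_{u_q}}(d)\le F_{G_{u_q}}(y)=|B_q|.$$

Now fix a token $b$, and let $h$ be an agent of the constraint that carries it. If $b\in B_q$, then $h\in V_{u_q}$. Links are mutual, so $u_q\in V_h$, and by Lemma 1(b) the set $G_h$ contains cluster $q$. Consequently,

$$\sum_{q:\,b\in B_q}w_q\le F_{G_h}(d)\le F_{G_h}(y)\le K .$$

Both conditions of (1) hold. □

**Corollary 1** *A terminal assignment $d$ with $\gamma$ clusters satisfies*

$$\sum_q w_q^2\le\mathrm{OPT}^2,\qquad F(d)\le\mathrm{OPT}^2,\qquad F(d)\le\sqrt{\gamma}\cdot\mathrm{OPT}\le\sqrt{n/2}\cdot\mathrm{OPT}.$$

*If $\gamma\le2$, then $d$ is optimal.*

**Proof:**

Put $K=\mathrm{OPT}$. By (1),

$$\sum_q w_q^2\le\sum_q w_q|B_q|=\sum_b\ \sum_{q:\,b\in B_q}w_q\le K^2 .$$

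Since $F(d)=\sum_q w_q$, the second bound follows from $w_q\le w_q^2$ and the third from the Cauchy–Schwarz inequality. The third bound gives optimality for $\gamma\le1$.

Let $\gamma=2$. If $B_1$ and $B_2$ are disjoint, the first condition of (1) gives $w_1+w_2\le K$. If they intersect, the second condition gives the same inequality. □

### 5.2 Realizing Every Suboptimal Outcome

Let $w_1,\dots,w_\gamma$ fit $K$ by means of the sets $B_q$, and assume that $\sum_q w_q>K$. We construct a Max-DisCSP $P$ with domain $\{0,1\}$. It has $K$ **hubs** $H_1,\dots,H_K$ of two agents each, and $\gamma$ **groups** $Q_1,\dots,Q_\gamma$, where $Q_q$ has $w_q+1$ agents.

There is a constraint between every two hub agents, whether or not they are in the same hub, and between every two agents of the same group. Each agent of $Q_q$ also has a constraint with both agents of $H_b$, for every $b\in B_q$. The constraints are of three types.

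- The constraint inside each hub allows only $(0,0)$.
- The $w_q$ constraints along a fixed path through all the agents of $Q_q$ allow only $(1,1)$. They are called **path constraints**.
- All other constraints are equalities.

Every constraint is violated when its two agents disagree. We write $\mathbf 0$ and $\mathbf 1$ for the constant assignments. The clusters of $\mathbf 0$ are the groups, and their costs are $w_1,\dots,w_\gamma$.

Call a set of agents **regular** if it is a union of at least one hub and any number of groups, and if with each group $Q_q$ it contains all the hubs $H_b$, $b\in B_q$. For a regular set, let $p$ be its number of hubs and $W$ the sum of $w_q$ over its groups.

**Lemma 2** *On a regular set, $\mathbf 0$ costs $W$ and $\mathbf 1$ costs $p$. Every other assignment costs more than $\min(p,W)$.*

**Proof:**

The first statement is immediate. Consider a nonconstant assignment of the set.

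**Case 1:** The hub agents disagree. They form a clique of size $2p$, so at least $2p-1$ constraints are violated. This exceeds $\min(p,W)$ unless $p=1$ and $W\ge1$. In that case a group agent is a neighbor of both hub agents, and a second constraint is violated.

**Case 2:** All hub agents hold 1. The $p$ constraints inside the hubs are violated. Some group agent holds 0 and violates an equality, so the cost exceeds $p$.

**Case 3:** All hub agents hold 0. A group $Q_q$ whose agents all hold 0 costs $w_q$. A group with an agent that holds 1 violates at least $2|B_q|>w_q$ equalities with the hubs. There is at least one such group, so the cost exceeds $W$. □

**Lemma 3** *In a run on $P$ that starts from $\mathbf 0$, no value changes and no link is added after the initial ones.*

**Proof:**

Consider the first event that changes a value or requests a new link. Until this event all reported values are 0, and the *good_list* of every initialized agent consists of the agent and its neighbors.

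These sets are regular. For an agent of $Q_q$ we have $W=w_q\le|B_q|=p$. For an agent of $H_b$ we have $W=\sum_{q:\,b\in B_q}w_q\le K=p$. By Lemma 2, $\mathbf 0$ is optimal on every *good_list*, and the only other assignment that can be optimal is $\mathbf 1$.

The event is therefore not a value change under R2. It is not a link request under R5 either, because a *good_list* that meets a group contains the entire group.

It remains to consider a session of an agent $i$ with a nonempty set $S$ of participants. Since $W\le K<\sum_q w_q$, the set $G_i$ misses some group, so $S$ does not contain all the agents. The choice $s=\mathbf 1$ violates every boundary constraint. The choice $s=\mathbf 0$ violates only the path constraints on the boundary. The constraint graph remains connected when all path constraints are removed, so the boundary contains a constraint of another type. Hence $\mathrm{ext}(\mathbf 0)<\mathrm{ext}(\mathbf 1)$, and the mediator chooses $\mathbf 0$.

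The boundary conflicts of this choice lie inside groups that are already contained in $G_i$. The session neither changes a value nor adds a link, a contradiction. □

**Theorem 2** *Let $w_1,\dots,w_\gamma$ and $K$ be positive integers with $\sum_q w_q>K$. The following are equivalent.*

1. *The integers $w_1,\dots,w_\gamma$ fit $K$.*
2. *Some DisCOP with $\mathrm{OPT}=K$ has a terminal state with cluster costs $w_1,\dots,w_\gamma$.*
3. *Some Boolean Max-DisCSP with $\mathrm{OPT}=K$ has an initial assignment from which every live run terminates with cluster costs $w_1,\dots,w_\gamma$.*

**Proof:**

Statement 3 implies statement 2, which implies statement 1 by Theorem 1.

Assume statement 1 and start the problem $P$ from $\mathbf 0$. The set of all agents is regular, so $\mathrm{OPT}=K$ by Lemma 2. By Lemma 3, the assignment and the *good_lists* stay fixed. An agent that completes a session sets $F_i^*=F_{G_i}(\mathbf 0)$ and never wants to mediate again. Every live run therefore reaches a terminal state with assignment $\mathbf 0$ after at most $n$ completed sessions. □

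Let $\rho(n)$ be the supremum of $F(d)/\mathrm{OPT}$ over all terminating runs on problems with at most $n$ agents and $\mathrm{OPT}>0$.

**Corollary 2** *For every $K\ge2$, the largest cost that the algorithm can return on a problem with $\mathrm{OPT}=K$ is exactly $K^2$. For every $n\ge12$,*

$$\sqrt{n/2}-\tfrac32<\rho(n)\le\sqrt{n/2}.$$

*The lower bounds hold for Boolean Max-DisCSPs with average degree below 7.*

**Proof:**

The upper bounds are given by Corollary 1. For the lower bounds, take $K^2$ groups with $w_q=1$. Attach each group to one hub, with $K$ groups per hub. The problem has $2K(K+1)$ agents and $7K^2-K$ constraints, and the returned cost is $K^2$.

If $K$ is the largest integer with $2K(K+1)\le n$, then $n/2<(K+1)(K+2)<(K+\frac32)^2$. The ratio $K$ therefore exceeds $\sqrt{n/2}-\frac32$. □

The scenario of section 4 is the case $K=2$.

### 5.3 Random Initial Values and Joint Checks

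Two simple remedies suggest themselves. One is to rely on the random choice of initial values. The other is to check overlapping *good_lists* together. Neither gives a bounded ratio.

**Corollary 3** *For every $K\ge2$ and $\varepsilon>0$ there is a Max-DisCSP with $\mathrm{OPT}=K$, and with domain size depending on $K$ and $\varepsilon$, that has the following property. With probability at least $1-\varepsilon$ over independent uniform initial values, every live run terminates with cost $K^2$.*

**Proof:**

In the problem of Corollary 2, replace the value 0 by $D-1$ copies, which all constraints treat as 0. With probability at least $1-n/D$, every agent starts with a copy of 0. The proofs of Lemma 3 and Theorem 2 then apply with the invariant that every agent holds a copy of 0. Choose $D\ge n/\varepsilon$. □

**Corollary 4** *For all integers $r>t\ge1$ there is a Boolean Max-DisCSP and an initial assignment from which every live run terminates with cost $(r/t)\cdot\mathrm{OPT}$, although the returned assignment is optimal on every union of at most $t$ good_lists.*

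**Proof:**

Divide $K=tr$ hubs into $r$ blocks of size $t$. For each block take $r$ groups with $w_q=1$, each attached to all the hubs of that block. Condition (1) holds, and the run on $P$ from $\mathbf 0$ returns the cost $r^2$.

A nonempty union of at most $t$ *good_lists* is regular. If one of the lists belongs to a hub agent, then $W\le tr=p$. Otherwise $W\le t\le p$. In both cases $\mathbf 0$ is optimal on the union, by Lemma 2. □

## 6. Graph Coloring

Graph 3-coloring is a standard benchmark for the APO family. Each edge costs one if its two agents have the same color. The next theorem shows that the failure persists for these constraints. Here the *good_lists* do grow during the run.

**Theorem 3** *For every $k\ge4$ there is a 3-coloring problem with $n=k(k+1)$ agents and $\mathrm{OPT}\le k$, and an initial coloring from which every live run of CompOptAPO terminates with cost $k(k-1)/2$.*

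**Proof:**

Take $k$ hubs $H_1,\dots,H_k$, each an edge with one Red and one Green agent. For every two hubs $H_a,H_b$, take an edge $Q_{ab}$ with two Blue agents. Join both agents of $Q_{ab}$ to all four agents of $H_a\cup H_b$. There are no other edges.

The conflicts of this coloring $d$ are the $k(k-1)/2$ edges $Q_{ab}$. Coloring all hub agents Red and each $Q_{ab}$ Green and Blue costs $k$.

We claim that no color ever changes, and that every new link joins two hub agents. Assume that this holds up to some event. The *good_list* of an agent of $Q_{ab}$ is then $Q_{ab}\cup H_a\cup H_b$. The *good_list* of an agent of $H_a$ consists of $H_a$, all the edges $Q_{ab}$ with $b\ne a$, and possibly some other hub agents.

Every conflict reported to an agent is inside its *good_list*, so R5 adds no link. R2 changes no color, because hub agents have no conflicts, and a Blue agent that changed its color would trade one conflict for two. It remains to examine sessions. A session includes the mediator and all its neighbors, so $\mathrm{ext}(d)=0$.

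The *good_list* of an agent of $Q_{ab}$ costs 1 and contains a 4-clique, so $d$ is optimal on it. By R4, its sessions change no color and add no link.

Consider a session of an agent of $H_a$, with *good_list* $G$. Put $r=k-1$, so that $F_G(d)=r$. Call an index $b\ne a$ *complete* if $H_b\subseteq G$, and let $z$ be the number of complete indices. The set $G$ contains the 4-clique $Q_{ab}\cup H_b$ for each complete $b$, and the 4-clique $Q_{ab}\cup H_a$ for each incomplete $b$. Each of these $r$ cliques has a conflict under any coloring. The cliques are edge-disjoint, except that those of the second kind share the edge $H_a$.

**Case 1:** $z\ge r-1$. All $r$ cliques are edge-disjoint, so $d$ is optimal on $G$. By R4 the session changes no color and adds no link.

**Case 2:** $z\le r-2$. The cliques show that $\mathrm{opt}(G)\ge z+1$. Define a coloring $s_0$ of $G$ as follows.

- Both agents of $H_a$ are Red.
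- For complete $b$, the agents of $Q_{ab}\cup H_b$ keep their colors.
- For incomplete $b$, the edge $Q_{ab}$ is colored Green and Blue, and the agent of $H_b$ in $G$, if any, is Red.

Then $F_G(s_0)=z+1$, so $s_0$ is optimal on $G$. Each incomplete $b$ contributes exactly one boundary conflict. If the originally Green agent of $H_b$ participates, it turns Red and conflicts with the other agent of $H_b$. Otherwise it conflicts with the Green agent of $Q_{ab}$. There are no other boundary conflicts, so $\mathrm{ext}(s_0)=r-z$.

Now let $s$ be the coloring chosen by the mediator. It costs $z+1$ on $G$, and there are at least two incomplete indices. Its conflicts in $G$ are therefore exactly the edge $H_a$ and one edge in each clique of the first kind.

Give the participants their colors from $s$ and the other agents their colors from $d$. For each incomplete $b$, the clique $Q_{ab}\cup H_b$ has a conflict. This conflict does not join two participants, by the description of the conflicts of $s$. It does not join two non-participants, since the only such edge could be $H_b$, which $d$ satisfies. It is thus a boundary conflict whose outer agent is in $H_b$.

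This gives $r-z$ distinct boundary conflicts. Since $\mathrm{ext}(s)\le\mathrm{ext}(s_0)=r-z$, there are no others. The mediator therefore links only to hub agents. Moreover,

$$F_G(s)+\mathrm{ext}(s)=r+1>r=F_G(d)+\mathrm{ext}(d),$$

so by R4 the coloring $s$ is not adopted. This proves the claim.

In Case 2, the outer agents of the boundary conflicts were not in the *good_list* when the session was called. They join it before the mediator calls another session. Hence Case 2 occurs finitely often. After any other session, the mediator's bound equals the cost of its *good_list*, which never changes, so it does not mediate again. Every live run therefore terminates with the coloring $d$. □

For $k=4$ the graph has 20 vertices, and the algorithm returns 6 conflicts where 4 suffice. In general the ratio is at least $(k-1)/2>\sqrt n/2-3/4$. With Corollary 1, the worst-case ratio of CompOptAPO on 3-coloring is $\Theta(\sqrt n)$.

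## 7. Restoring Optimality

The bounds of disjoint subproblems can be added safely. This section presents a completion phase that starts from a terminal state and merges overlapping subproblems until they are disjoint. The principle is not new. Merging subproblems that interfere resembles independence detection in pathfinding (Standley, 2010). Growing a subproblem until its solution agrees with the surrounding assignment was used by Savchynskyy, Kappes, Swoboda, and Schnörr (2013).

### 7.1 The Completion Phase

The terminal assignment $d$ stays fixed during the phase, so no locks are needed. The agent with the highest index in each cluster is its **leader**. By Lemma 1(b), every agent knows whether it is a leader.

Each leader holds a set of agents $R$, called its **region**, and a set of *partners*. Each agent holds a set of *claimants*. All these sets start empty. In Algorithm 1, $D_j$ and $C_j$ are the domain and the constraints of agent $j$.

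**Algorithm 1** The completion phase.

```
procedure initialize                          (leader u)
1: grow(G_u);

procedure grow(X)
1: if X ⊆ R do return;
2: send (claim) to every agent in X \ R;
3: R ← R ∪ X;
4: send (region, R) to all partners;

when received (claim) from u do               (any agent j)
1: send (data, d_j, D_j, C_j) to u;
2: for each v ∈ claimants do
3:     send (meet, v) to u and (meet, u) to v;
4: add u to claimants;

when received (meet, v) do
1: if v ∉ partners do
2:     add v to partners and send (region, R) to v;

when received (region, X) do
1: grow(X);

when received (data, d_j, D_j, C_j) do
1: record the data;
2: if the data of some agent in R is missing,
      or some partner has a higher index, do return;
3: s ← an optimal assignment of R, taking d if d is optimal on R;
4: X ← all neighbors of the agents j ∈ R with s_j ≠ d_j;
5: if X ⊆ R do send (propose, s_j) to every j ∈ R;
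6: else grow(X);

when received (propose, value) from u do      (any agent j)
1: store value as the latest proposal of u;
```

When no messages remain, each agent outputs the latest proposal of its highest-index claimant. An agent $j$ without claimants outputs $d_j$.

### 7.2 Soundness and Completeness

**Lemma 4** *With $\gamma$ clusters, the phase sends $O(\gamma n^2)$ messages. When no messages remain, any two regions are equal or disjoint, and partners have equal regions.*

**Proof:**

A leader claims each agent at most once, so there are at most $\gamma n$ **claim** messages and as many **data** messages. Each agent sends fewer than $\gamma^2$ **meet** messages. The regions sent from one leader to another are strictly increasing, so there are at most $\gamma^2n$ **region** messages. Each **data** message causes at most $n$ proposals. Since $\gamma\le n/2$, the total is $O(\gamma n^2)$.

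If two final regions share an agent, that agent received both claims and introduced the two leaders. Introductions are always sent to both sides, so partnership is eventually mutual. A leader sends its final region to each partner, either when they meet or when the region last grows. The receiver includes it in its own region. Consequently, partners have equal final regions. □

**Theorem 4** *Started from any terminal state, the completion phase terminates under all message delays and outputs an optimal assignment. The optimal cost is the sum of $\mathrm{opt}(R)$ over the distinct final regions. If the leaders' good_lists are pairwise disjoint or nested, then no value changes and every final region is one of these good_lists.*

**Proof:**

Termination follows from Lemma 4. Let $R$ be a final region, and let $u$ be the leader with the highest index among those whose final region is $R$. By Lemma 4, $u$ never has a partner with a higher index, and it is the highest-index claimant of every agent in $R$.

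When $u$ receives its last **data** message, its region is already $R$ and no data is missing. It therefore computes an optimal assignment $s$ of $R$. The region does not grow again, so the test in line 5 succeeds. The resulting proposals are the last that $u$ sends, and the agents of $R$ output $s$. The test also shows that every agent whose value changes has all its neighbors in its own region.

Consider a constraint that is not inside any final region. Neither of its agents changes its value. It is not a conflict of $d$, because every conflict is inside the *good_list* of its cluster's leader. Hence it costs zero under the output $d'$. The distinct final regions are disjoint and costs are nonnegative, so

$$F(d')=\sum_R\mathrm{opt}(R)\le\mathrm{OPT}.$$

Thus $d'$ is optimal and equality holds.

For the last statement, we show by induction that every nonempty region is the *good_list* of some leader. A **region** message passes only between leaders that have claimed a common agent. The two sets are then nested, and their union is one of them. By Lemma 1(a), $d$ is optimal on such a set, so line 3 chooses $d$ and line 6 is never reached. □

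Agents outside the final regions take no part in the phase. As in OptAPO itself, a region may comprise the entire problem, and the search in line 3 may take exponential time.

## 8. Conclusions

OptAPO stops when each of its overlapping subproblems is optimally assigned. Under the rules of section 3, this does not make the overall assignment optimal, because several subproblems may justify their costs by the same constraints. The modifications of CompOptAPO address termination and do not remove this problem.

The links do limit the error, and the limit is exact. The suboptimal outcomes are precisely the lists of cluster costs that exceed the optimal cost in total and still fit it. An outcome with at most two clusters is always optimal. In the worst case the returned cost is the square of the optimum, and the ratio is $\sqrt{n/2}-O(1)$. For CompOptAPO the ratio remains of order $\sqrt n$ on 3-coloring. The completion phase restores optimality from any terminal state with polynomially many messages.

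The analysis concerns the worst case, and no experiments were performed. It does not determine how often the error occurs on random benchmarks, nor does it prove that CompOptAPO reaches a terminal state on every problem.
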